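# Global Convergence Rate of Gradient Flow for Asymmetric Matrix Factorization at the Standard Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on $\frac12\|UV^\top-M\|_F^2$ from a Gaussian start. For a full-rank $d\times d$ target with square factors, existing rates require a variance polynomially smaller than the standard order $1/d$. We prove convergence in time polynomial in the dimension and the condition number $\kappa$ at variance $c(\kappa)\sigma_{\min}(M)/d$. The result extends to rectangular targets of any rank. For an arbitrary constant in the variance and bounded $\kappa$, the time is polynomial when the width exceeds the rank $r$ by a fixed factor, and at most $\mathrm{poly}(d)e^{O(\sqrt r)}$ at every width. The proof compares two estimates for the derivative of the flow with respect to its starting point.

## 1. Introduction

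We consider gradient flow for the *asymmetric* factorization problem

$$\min_{U\in\mathbb R^{m\times k},\,V\in\mathbb R^{n\times k}} f(U,V):=\frac12\|UV^\top-M\|_F^2 .$$

Here $M$ has nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and $k\ge r$. The entries of $U_0,V_0$ are independent $N(0,\alpha^2)$ variables. Put $d=\max\{m,n,k\}$ and $\kappa=\sigma_1/\sigma_r$. In practice $\alpha^2$ has order $1/d$, so the initial factors have operator norm of constant order.

Du, Hu and Lee [4] used the conservation of the imbalance $D=U^\top U-V^\top V$ to obtain convergence without a rate. Strictness of the saddles cannot supply a rate, since passing a chain of strict saddles may take exponential time [3].

Ye and Du [13] gave a rate for $m=n=k=r=d$, with variance $\sigma_d(\kappa d)^{-C\kappa}$. Their later paper [14] treats $k=r$ and rectangular targets; in the square case it allows variance $\tilde O(\sigma_d/(\kappa d^5))$. The extensions in [5, 10] also use small initialization. Wind [12] obtains approximate recovery from moderately small starts whose signal part is well conditioned. For square Gaussian factors that condition number has order $d$, and his theorem needs variance $O(d^{-3})$.

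A second line of work obtains rates from a favorable imbalance or a specially designed start [8, 11, 16]. When $m=n=k$, the imbalance criteria of [8, 16] require $D$ to be definite, which a Gaussian start does not provide in high dimension.

We reach variance of order $1/d$ with no restriction on the rank. Define

$$\rho:=4\kappa+\frac{64\alpha^2d}{\sigma_r},\qquad T_{\rm esc}:=\inf\{t:f(U_t,V_t)\le\sigma_r^2/8\}.$$

Every non-optimal critical point has $f\ge\sigma_r^2/2$, so all saddles have been passed by time $T_{\rm esc}$.

**Theorem 1** *There are universal constants $c,C>0$ with the following property. For any $M\neq0$, $k\ge r$, $\alpha>0$ and $\delta\in(0,1)$, set*

$$T_*:=\frac{(\rho d)^C}{\sigma_r}\ln\frac{\rho\sigma_r}{\alpha^2\delta}.$$

*With probability at least $1-\delta-e^{-d}$, the following statements hold.*

*(a) If $\|D\|\le c\rho^{-23}\sigma_r$, then $T_{\rm esc}\le T_*$.*

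*(b) With no assumption on $D$,*

$$T_{\rm esc}\le T_*\exp\Big(\rho^C\min\Big\{\sqrt r,\ \frac{k\ln(2r)}{k-r}\Big\}\Big),$$

*where the second entry is $+\infty$ if $k=r$.*

*(c) If $r=\min\{m,n,k\}$, then for every $\epsilon\in(0,1)$,*

$$f(U_t,V_t)\le\epsilon\sigma_r^2,\qquad\forall t\ge T_{\rm esc}+\frac{4(\sigma_r+\|D\|)}{\sigma_r^2}\ln\frac1\epsilon .$$

The theorem has three consequences. Section 5.1 checks the hypothesis of (a) for the first two.

- **Full rank and exact width.** Part (a) applies whenever $\alpha^2\le c'\sigma_r/(\kappa^{23}d)$, for a universal $c'$. In the setting of [13], variance $c'\sigma_d/(\kappa^{23}d)$ therefore gives accuracy $\epsilon$ in time $\sigma_d^{-1}\big[\mathrm{poly}(\kappa,d)\ln\frac2\delta+O(\ln\frac1\epsilon)\big]$.
- **Any constant in the variance, proportional rank.** If $m=n$ and $r\le k\le c'\rho^{-48}n$, part (a) applies with high probability.
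- **Any constant in the variance, any rank.** For bounded $\rho$, part (b) is polynomial in $d$ when $k\ge(1+\gamma)r$ with $\gamma>0$ fixed. It is subexponential in $r$ when $k=r$.

To our knowledge, these are the first such rates for Gaussian initialization of order $1/d$ that cover full rank and exact width. The gain is in the admissible scale: for the much smaller variances treated in [13, 14], their logarithmic time bounds remain better. We have not optimized the exponents.

## 2. Problem Setup

Write $X=UV^\top$ and $R=M-X$. The flow is $\dot U=RV$, $\dot V=R^\top U$. As in [12], we stack the factors:

$$W=\begin{pmatrix}U\\V\end{pmatrix},\quad J=\begin{pmatrix}I_m&0\\0&-I_n\end{pmatrix},\quad \hat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}\ \text{ for }Y\in\mathbb R^{m\times n}.$$

Note that $J\hat Y=-\hat YJ$. With $G=W^\top W$ and $D=W^\top JW$, the flow reads

$$\dot W=F(W):=\hat RW=\hat MW-\tfrac12WG+\tfrac12JWD.\tag{1}$$

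Let $\Phi_t$ be its time-$t$ map, and let $\partial\Phi_t$ be the Jacobian at $W_0$.

### 2.1. Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The symmetric and skew parts of a square matrix $Y$ are $Y_s$ and $Y_a$. Let $\Gamma\succeq0$ be the negative part of $\dot G$, so that $\dot G\succeq-\Gamma$. Let $\Lambda=\|R\|_*$.

Dividing $M$ by $\rho\sigma_r$ and $W$ by $\sqrt{\rho\sigma_r}$, and multiplying time by $\rho\sigma_r$, preserves (1). We may therefore assume $\sigma_1+16\alpha^2d=1/4$. Put

$$\sigma:=\sigma_r=1/\rho\le\tfrac14,\qquad \nu:=\sigma^2/256,\qquad\omega:=c_0\sigma^{24},\qquad\zeta:=\omega/d^2,$$

where $c_0$ is a sufficiently small universal constant. Taking $c=c_0$, the hypothesis of Theorem 1(a) becomes $\|D\|\le\omega$. The letter $C$ denotes universal constants, and those in the lemmas do not depend on $c_0$.

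All trajectories below start in the convex set $\Omega=\{W_0:\|W_0\|^2\le16\alpha^2d\}$.

**Lemma 2** *The matrix $D$ is constant, and $\|D\|\le\frac14$, $\|R\|\le\frac14$, $\|W\|\le1$ and $\int_0^\infty|\dot W|^2\le d$. Every singular value of $R$ is non-increasing. The function $\Lambda$ is $C^1$, and $a:=-\dot\Lambda$ satisfies $|\dot W|^2\le a$ and $\|\dot G\|_*\le2a$.*

## 3. Main Difficulty and Technique Overview

For diagonal $M$, the analysis of [13, 14] follows the least singular value of $(U+V)/2$. In the square case this value starts a factor of order $d$ below the largest one. At variance $1/d$, the perturbation caused by $D$ has constant relative size and overwhelms it.

We instead study $\partial\Phi_t$, through two estimates.

First, $\partial\Phi_t$ cannot grow at a fixed exponential rate, except on a set of initial points of small volume. This is in the spirit of Yomdin's theorem on volume growth [15]. We prove a version with polynomial constants, using boundary-value coordinates of Shilnikov type [9] and Milnor's bound [7].

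Second, suppose that $j$ singular directions are still unlearned at the end of a long interval. The linearized flow then has $j(k-r+j)$ unstable directions. We transport them backward in time. Some may be lost when the trajectory moves between saddles, and we bound this loss by the progress made during the interval. If one direction survives, $\partial\Phi_t$ is exponentially large. The tool is an almost monotone quadratic form, a variant of a classical device in hyperbolic dynamics [6].

Together, these estimates force progress on every interval $[t,Kt]$, where $K$ is polynomial in $\rho$. When $D$ is small, $j(k-r+j)$ shrinks by a factor $\rho^2$ on each such interval, so the total time is polynomial.

## 4. Warm up: the linearized flow

The proofs for this section are in Appendix B. We begin with the upper bound.

**Proposition 3** *Let $T_0=(\rho d)^{C}\ln\frac1{\alpha^2\delta}$, with $C$ sufficiently large. The probability that $W_0\in\Omega$ and $\|\partial\Phi_t\|>e^{\nu t/2}$ for some $t\ge T_0$ is at most $\delta$.*

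For the lower bound, fix a trajectory. Let $\mathcal X$ be the space of $(m+n)\times k$ matrices whose columns lie in

$$(\operatorname{col}M+\operatorname{col}U_0)\times(\operatorname{col}M^\top+\operatorname{col}V_0).$$

This column space has dimension at most $4k$, and $W_t\in\mathcal X$ for all $t$. For $x\in\mathcal X$, write $\psi=W^\top x$ and $\varphi=W^\top Jx$. Define two symmetric operators on $\mathcal X$:

$$\mathcal Kx=\hat Mx-\tfrac12xG+\tfrac12JxD,\qquad\mathcal Ax=\mathcal Kx-W\psi_s .$$

If $x$ has blocks $x_1,x_2$, then

$$\langle x,\mathcal Kx\rangle=2\langle x_1,Mx_2\rangle-|x_1V^\top|^2-|x_2U^\top|^2.\tag{2}$$

Differentiating (1) gives

$$\partial F(W)x=\mathcal Ax+JW\varphi_s.\tag{3}$$

Thus $\mathcal A$ is the linearization with $D$ held fixed.

Call a time *quiet* if $|\dot W|\le\zeta$. Let $j=j(t)$ be the number of singular values of $R$ that are at least $\sigma/2$, and put $\bar j=k-r+j$. Both are non-increasing in $t$.

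**Lemma 4** *At a quiet time with $j=0$, we have $f\le\sigma^2/8$. At a quiet time with $j\ge1$:*

1. *$\Lambda\le j\le r$ and $\Lambda+\|X\|_*\le\|M\|_*+C\sqrt\omega$.*
2. *There is a subspace of $\mathcal X$ of dimension $j\bar j$ whose unit vectors satisfy $\langle x,\mathcal Kx\rangle\ge\frac72\nu$ and $|\psi|+|\varphi|\le C\zeta/\sigma$.*

Along the trajectory, a prime denotes the **backward** derivative $-d/dt$. For a unit vector $x$, put

$$q=\langle x,\mathcal Ax\rangle,\qquad v=\mathcal Ax-qx .$$

A solution of $x'=\mathcal Ax$, normalized to unit length, obeys $x'=v$.

A *certificate* on a time interval is a $C^1$ family of quadratic forms $Q_t$ on $\mathcal X$, together with a continuous family of operators $\mathcal E_t\succeq0$, such that for every unit $x$,

$$Q(x)\le q+\nu,\qquad\text{and}\qquad Q(x)'\ge-\langle x,\mathcal Ex\rangle\ \text{ whenever }q\ge\nu.\tag{4}$$

Here $Q(x)'$ is the total derivative along $x'=v$.

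**Lemma 5** *Let $t_1\ge\nu^{-2}$ and $t_2\ge2t_1$, and let $(Q,\mathcal E)$ be a certificate on $[t_1,t_2]$. Suppose that $Q_{t_2}(x)\ge3\nu|x|^2$ on a subspace of dimension $p\geq1$, and that*

$$\int_{t_1}^{t_2}\min\{\operatorname{tr}\mathcal E,\ p\|\mathcal E\|\}\,dt<p\nu .$$

*Then $\|\partial\Phi_{t_2}\|\ge\exp(\nu t_2-Ct_1)$.*

## 5. Convergence in three stages

We now prove Theorem 1, dividing the trajectory as follows.

- In the first stage, we wait until Proposition 3 applies. If $D$ is small, $G$ also becomes almost increasing.
- In the second stage, the unlearned directions disappear over a sequence of growing intervals.
- In the third stage, a Polyak–Łojasiewicz inequality gives the linear rate.

The lemmas of this section are proved in Appendix C.

### 5.1. Initialization

The singular values of a standard Gaussian $p_1\times p_2$ matrix, $p_1\ge p_2$, lie within $\sqrt{p_2}+u$ of $\sqrt{p_1}$. Each of the two bounds fails with probability at most $e^{-u^2/2}$ [2, Theorem II.13].

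Taking $u=\sqrt{2d}$ gives $W_0\in\Omega$ with probability at least $1-e^{-d}$. On this event $\|D\|\le16\alpha^2d$, which proves the first consequence listed after Theorem 1.

For the second, take $u^2=c'\rho^{-48}n\ge k$. With probability at least $1-4e^{-u^2/2}$, both $U_0^\top U_0$ and $V_0^\top V_0$ are within $C\alpha^2u\sqrt n\le C\sqrt{c'}\rho^{-23}\sigma_r$ of $n\alpha^2I$.

From now on, assume $W_0\in\Omega$ and $\|\partial\Phi_t\|\le e^{\nu t/2}$ for all $t\ge T_0$. This event has probability at least $1-\delta-e^{-d}$, and the rest of the proof is deterministic.

### 5.2. Stage 1

Enlarge the exponent in $T_0$ so that $T_0\ge\max\{d/\zeta^2,\,2/\omega,\,\nu^{-2}\}$. By Lemma 2, every interval $[t,2t]$ with $t\ge T_0$ contains a quiet time. The first stage ends at a quiet time $t_0\in[T_0,2T_0]$.

**Lemma 6** *Suppose $\|D\|\le\omega$. Then $\|\Gamma\|\le C\omega/\sigma^2$ for $t\ge2/\omega$. Moreover, if $t$ is quiet and $j(t)\ge1$, then*

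$$\int_t^\infty\operatorname{tr}\Gamma\le C\omega^{1/4}\,\bar j(t).$$

### 5.3. Stage 2

We use one certificate for small imbalance and another for arbitrary imbalance.

**Lemma 7** *If $\|D\|\le\omega$, there is a certificate on $[2/\omega,\infty)$ with*

$$Q(x)\ge\langle x,\mathcal Kx\rangle-C\nu^{-3}|\psi|^2,\qquad\operatorname{tr}\mathcal E\le\sigma^{-2}\Lambda\operatorname{tr}\Gamma .$$

**Lemma 8** *For any $D$, there is a certificate on $[0,\infty)$ with*

$$Q(x)=\langle x,\mathcal Kx\rangle-|\psi_s|^2,\qquad\|\mathcal E\|\le C\nu^{-6}a,\qquad\operatorname{tr}\mathcal E\le C\nu^{-6}ka .$$

Choose $K=C/\nu$ so that $\nu K/2$ exceeds the constant in Lemma 5. Choose quiet times $t_i\in[Kt_{i-1},2Kt_{i-1}]$, so that $t_i\le2\rho^{Ci}T_0$. Write $j_i,\bar j_i,\Lambda_i$ for the values at $t_i$.

Suppose $j_i\ge1$. Each of the two forms is at least $3\nu|x|^2$ on the subspace in Lemma 4. On the other hand, the conclusion of Lemma 5 on $[t_{i-1},t_i]$ would contradict $\|\partial\Phi_{t_i}\|\le e^{\nu t_i/2}$. Applying that lemma with $p=j_i\bar j_i$ and with $p=1$ therefore gives

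$$\int_{t_{i-1}}^{t_i}\operatorname{tr}\mathcal E\ge\nu j_i\bar j_i,\qquad\int_{t_{i-1}}^{t_i}\|\mathcal E\|\ge\nu.\tag{5}$$

**Proof of Theorem 1(a).** By (5) and Lemmas 4, 6 and 7,

$$j_i\bar j_i\le C\nu^{-1}\sigma^{-2}\omega^{1/4}\,j_{i-1}\bar j_{i-1}\le\sigma^2j_{i-1}\bar j_{i-1},$$

provided $c_0$ is small. Since $j_0\bar j_0\le d^2$, we have $j_i=0$ at the first $i$ with $\rho^i>d$. Lemma 4 then gives $T_{\rm esc}\le t_i\le2(\rho d)^CT_0$. Undoing the normalization proves (a). ■

**Proof of Theorem 1(b).** Put $\theta=\nu^7/C$. While $j_i\ge1$, inequality (5), Lemma 8 and $\Lambda_i\le j_i$ give

$$\Lambda_{i-1}-\Lambda_i\ge\theta\max\Big\{1,\ \frac{\Lambda_i^2}k,\ \frac{(k-r)\Lambda_i}k\Big\}.$$

The second entry, with $\Lambda_i\le k$, implies $\Lambda_i^{-1}-\Lambda_{i-1}^{-1}\ge\theta/(2k)$. Hence $\Lambda_i\le\sqrt k$ after $\lceil2\sqrt k/\theta\rceil$ steps. The first entry allows at most $\sqrt k/\theta$ further steps.

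If $k>r$, the third entry brings $\Lambda_i$ from at most $r$ to at most $1$ within $Ck\ln(2r)/(\theta(k-r))$ steps. At most $1/\theta$ further steps are possible.

The first count is $O(\sqrt r/\theta)$ when $k\le2r$, and the second is $O(\sqrt r/\theta)$ when $k>2r$. Thus $j_i=0$ for some

$$i\le C\theta^{-1}\min\Big\{\sqrt r,\ \frac{k\ln(2r)}{k-r}\Big\}.$$

Since $T_{\rm esc}\le t_i\le2\rho^{Ci}T_0$, this proves (b). ■

### 5.4. Stage 3

**Proof of Theorem 1(c).** After $T_{\rm esc}$ we have $\|R\|\le\sigma/2$, so $\sigma_r(X)\ge\sigma/2$. The identity

$$(UU^\top)^2=XX^\top+UDU^\top\tag{6}$$

shows that $\lambda=\sigma_r(U)^2$ satisfies $\lambda^2+\|D\|\lambda\ge\sigma^2/4$. Hence

$$\sigma_r(U)^2\ge\mu:=\frac{\sigma^2}{4(\sigma+\|D\|)},$$

and the same bound holds for $V$. If $r=m$ or $r=n$, it follows that $|\dot W|^2=|RV|^2+|U^\top R|^2\ge\mu|R|^2$.

If $r=k$, let $P_U,P_V$ project onto the column spaces of $U,V$, and let $M^+$ be the pseudoinverse. The matrix

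$$P_U^\perp RP_V^\perp=P_U^\perp MP_V^\perp=(P_U^\perp R)M^+(RP_V^\perp)$$

has Frobenius norm at most $|R|/2$. Therefore $|\dot W|^2\ge\mu(|P_UR|^2+|RP_V|^2)\ge\frac34\mu|R|^2$.

In every case $\dot f\le-\mu f$, which proves (c). ■

## 6. Conclusion

Gradient flow factorizes a matrix of any rank in polynomial time from Gaussian initialization with variance of order $1/d$. In the bound, $T_*$ accounts for passing the saddles, and the term with $\ln(1/\epsilon)$ accounts for local convergence.

Three questions remain. For square factors and a large constant in the variance, our bound is only subexponential. We expect a logarithmic escape time for bounded $\rho$, but Proposition 3 has a polynomial overhead. Finally, we have not treated positive step sizes, for which $D$ is only approximately conserved.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.** The relation $J\hat R=-\hat RJ$ gives $\dot D=0$, so $\|D\|\le\|W_0\|^2\le\frac14$.

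Since $\dot R=-UU^\top R-RVV^\top$, a later residual is an earlier one multiplied on both sides by invertible contractions. Thus the singular values of $R$ do not increase, and its rank is constant. In particular, $\|R\|\le\sigma_1+\|W_0\|^2\le\frac14$.

By (6), $\|U\|^2\le\|X\|+\|D\|\le2\sigma_1+2\|W_0\|^2\le\frac12$. The same holds for $V$, so $\|W\|\le1$. Also $\int_0^\infty|\dot W|^2\le f(W_0)\le d$.

Constant rank makes $\Lambda$ smooth, and differentiation gives $a=\operatorname{tr}\big(W^\top(\hat R^2)^{1/2}W\big)$. Hence $|\dot W|^2=\operatorname{tr}(W^\top\hat R^2W)\le a$. Finally, $\dot G=2W^\top\hat RW$, and splitting $\hat R$ into its positive and negative parts gives $\|\dot G\|_*\le2a$. ■

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 3

Identify the state space with $\mathbb R^N$, where $N=(m+n)k\le2d^2$. Trajectories stay in $[-1,1]^N$. The first two derivatives of the polynomial $F$ are bounded by $C$ on $\{\|W\|\le2\}$, also for complex $W$. Hence the first two derivatives of $\Phi_T$ on $\Omega$ are bounded by $e^{CT}$.

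Fix an integer $T\ge2d$. Let $I$ be the intersection of $\Omega$ with a line parallel to a coordinate axis, parametrized by arc length $s$. Let $g(s)$ be one coordinate of $\Phi_T$ on $I$. We claim that for every $y$,

$$\#\{s\in I:\ g(s)=y,\ |\partial_sg(s)|\ge1\}\le B:=\exp(Cd^{5/2}T^{3/4}\ln T).\tag{7}$$

**Coding trajectories.** Put $h=T^{1/4}$ and $\beta=c_1/h$, with $c_1$ a small universal constant. Fix a uniform grid on $[0,T]$ with mesh between $\beta/(2\sqrt d)$ and $\beta/\sqrt d$. Fix a $\beta$-net of $[-1,1]^N$ with at most $T^{CN}$ points.

Cut a trajectory at the first grid time at which the current piece has duration at least $h$ or length at least $\beta$, and repeat. This gives times $0=\tau_0<\dots<\tau_\ell=T$. The speed is at most $\sqrt d$, so each piece has duration at most $2h$ and length at most $2\beta$. The total length is at most $\sqrt{Td}$ by Lemma 2. Therefore

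$$\ell\le1+T/h+\sqrt{Td}/\beta\le\ell_*:=C\sqrt d\,T^{3/4}.$$

The *code* of the trajectory consists of the times $\tau_i$ and a nearest net point to each $W(\tau_i)$. There are at most $T^{CN\ell_*}$ codes. Trajectories with the same code stay within $6\beta$ of each other on $[0,T]$. Fix a code and a trajectory $\bar W$ having it.

**A polynomial relation on each piece.** On $[\tau_i,\tau_{i+1}]$, let $L=\partial F(\bar W(\tau_i))$. This operator is symmetric. Let $\Pi_+$ project onto its positive eigenspaces, and put $\Pi_-=I-\Pi_+$.

The difference $u=W-\bar W$ satisfies $\dot u=Lu+\mathcal N_t(u)$, where $\mathcal N_t(0)=0$ and $\mathcal N_t$ is $C\beta$-Lipschitz on the complex ball $|u|\le200\beta$. Prescribing $w=\Pi_-u(\tau_i)+\Pi_+u(\tau_{i+1})$ is equivalent to

$$\begin{aligned}u(t)={}&e^{(t-\tau_i)L}\Pi_-w+e^{(t-\tau_{i+1})L}\Pi_+w\\&+\int_{\tau_i}^te^{(t-z)L}\Pi_-\mathcal N_z(u(z))\,dz-\int_t^{\tau_{i+1}}e^{(t-z)L}\Pi_+\mathcal N_z(u(z))\,dz .\end{aligned}$$

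All the projected exponentials here have norm at most $1$. For small $c_1$ and complex $|w|\le100\beta$, the right side is a $\frac12$-contraction of the ball $\sup_t|u(t)|\le200\beta$. Its fixed point is holomorphic in $w$ and real for real $w$.

Thus $\mathcal F_i(w)=\Pi_+u(\tau_i)+\Pi_-u(\tau_{i+1})$ is holomorphic and bounded by $1$. Let $P_i$ be its Taylor polynomial of degree $\lceil C_1T\rceil$, with $C_1$ chosen below. Cauchy's estimate on complex lines gives $|\mathcal F_i-P_i|\le\eta:=e^{-C_1T}$ for $|w|\le12\beta$.

Let $\mathcal S\subset\mathbb R^{N(\ell+1)}$ consist of the tuples $(u_0,\dots,u_\ell)$ satisfying these conditions:

- $\bar W(0)+u_0\in I$, and the chosen coordinate of $\bar W(T)+u_\ell$ equals $y$;
- $|u_i|\le6\beta$ for every $i$;
- $|\Pi_+u_i+\Pi_-u_{i+1}-P_i(\Pi_-u_i+\Pi_+u_{i+1})|\le\eta$ on every piece, with the projections of that piece.

Every point counted in (7) that has the fixed code gives a point of $\mathcal S$.

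Conversely, a point of $\mathcal S$ gives exact trajectory pieces whose endpoints are within $2\eta$ of the points $\bar W(\tau_i)+u_i$. By Grönwall's inequality, its initial parameter $s$ satisfies

$$|g(s)-y|\le4(\ell+1)\eta e^{CT}.\tag{8}$$

**Counting.** Let $b=e^{CT}$ bound $|\partial_s^2g|$. If $s_1<s_2$ are counted in (7), Taylor's theorem gives $s_2>s_1+1/b$ and $|g(s_1+1/b)-y|\ge1/(2b)$. For large $C_1$, inequality (8) shows that no point of $\mathcal S$ has parameter $s_1+1/b$. Distinct counted points with the fixed code therefore lie in distinct components of $\mathcal S$.

Milnor's theorem [7, Theorem 3] implies that a subset of $\mathbb R^p$ defined by non-strict polynomial inequalities, with degrees summing to $e$, has at most $\frac12(2+e)(1+e)^{p-1}$ components. Here $e\le T^C$ and $p=N(\ell+1)$. Multiplying by the number of codes proves (7).

**From counting to probability.** Since $|g|\le1$, the area formula and (7) give $\int_{\{|\partial_sg|\ge1\}}|\partial_sg|\,ds\le2B$.

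If $\|\partial\Phi_T\|\ge\lambda\ge N$, some entry of $\partial\Phi_T$ has modulus at least $\lambda/N$. Markov's inequality, Fubini's theorem and a union bound over the entries show that such points of $\Omega$ have volume at most $2^NN^3B/\lambda$.

The Gaussian density is at most $\alpha^{-N}$. Take $\lambda=e^{\nu T/4}$. For integers $T\ge T_0-1$, the resulting probability is at most $e^{-\nu T/8}$, and these bounds sum to at most $\delta$. The inequality $\|\partial\Phi_t\|\le C\|\partial\Phi_{\lfloor t\rfloor}\|$ handles non-integer times. ■

### B.2. Proof of Lemma 4

Let $s>0$ be a singular value of $R$, with unit left and right singular vectors $u,w$. At a quiet time,

$$|U^\top u|\le\zeta/s,\qquad|V^\top w|\le\zeta/s.\tag{9}$$

Thus $(u;w)/\sqrt2$ is an approximate eigenvector of $\hat M$, and $s$ is within $\zeta/s$ of its spectrum. If $s<\sigma/2$, that distance is at least $s$, so $s\le\sqrt\zeta$.

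For $j=0$ this gives $f\le d\zeta/2\le\sigma^2/8$. For $j\ge1$ it gives $\Lambda\le j/4+d\sqrt\zeta\le j$.

Now let $j\ge1$. Let $E_1,E_2$ hold the left and right singular vectors for the top singular values $s_1,\dots,s_j$, and put $P_i=E_iE_i^\top$. By (9), the matrices $P_1MP_2-R$ and $P_1^\perp MP_2^\perp-X$ have operator norm at most $C\sqrt\zeta$. Deleting off-diagonal blocks does not increase the nuclear norm, so

$$\Lambda+\|X\|_*\le\|M\|_*+Cd\sqrt\zeta=\|M\|_*+C\sqrt\omega .$$

For a unit vector $w\in\ker M$, we have $Xw=-Rw$ and $X^\top R=V\dot V^\top$. Hence $|Xw|^2\le\zeta$ and $|E_2^\top w|\le2\sqrt\zeta/\sigma\le\frac12$. For a unit vector $w\in\operatorname{col}E_2$, we have $|Xw|\le2\zeta/\sigma\le\sqrt\zeta$.

The sum of these two spaces is therefore direct, has dimension $n-r+j$, and satisfies $|Xw|\le2\sqrt\zeta|w|$. It follows that $j\le r$, which completes part 1, and that $\sigma_{r-j+1}(X)\le2\sqrt\zeta$.

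For part 2, put $\mathcal U=(U^\top U+4\nu I)^{1/2}$ and $\mathcal V=(V^\top V+4\nu I)^{1/2}$. The singular values of $\mathcal U\mathcal V$ are the nonzero singular values of

$$\begin{pmatrix}U\\2\sqrt\nu I\end{pmatrix}\begin{pmatrix}V\\2\sqrt\nu I\end{pmatrix}^{\!\top}.$$

This matrix is within $2\sqrt\nu+4\nu$ of $X\oplus0$. So at least $\bar j$ singular values of $\mathcal U\mathcal V$ are at most $\sigma/2$.

For $i\le j$, consider the form $2s_iy^\top z-|\mathcal Vy|^2-|\mathcal Uz|^2$ on pairs $y,z\in\mathbb R^k$. In the variables $(\mathcal Vy,\mathcal Uz)$, its eigenvalues are $-1\pm s_i/\sigma_l(\mathcal U\mathcal V)$ for $l\le k$. It is thus nonnegative on a subspace $\mathcal Y_i$ of dimension $\bar j$.

Take $x=(E_1Y;E_2Z)$, where the pair of $i$-th rows of $Y,Z$ lies in $\mathcal Y_i$. These matrices form a subspace of $\mathcal X$ of dimension $j\bar j$. Since $\|U^\top E_1\|,\|V^\top E_2\|\le2\zeta/\sigma$, its unit vectors satisfy $|\psi|+|\varphi|\le C\zeta/\sigma$. By (2), they also satisfy $\langle x,\mathcal Kx\rangle\ge4\nu-C\zeta/\sigma\ge\frac72\nu$. ■

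### B.3. Proof of Lemma 5

**A surviving direction.** Transport the given subspace backward from $t_2$ by $x'=\mathcal Ax$. Whenever the least eigenvalue of $Q$ on the current subspace reaches $2\nu$, keep only the eigenvectors with larger eigenvalue. This happens at most $p$ times. By (4), every unit vector in the current subspace has $q\ge\nu$.

Let $\Pi$ be the orthogonal projection onto that subspace, and let $Z=\operatorname{tr}\Pi(Q-2\nu I)$. Discarding directions leaves $Z$ unchanged.

At any other time, choose an orthonormal basis $x_i$ of the subspace that diagonalizes $\Pi\mathcal A\Pi$. Then $(I-\Pi)\mathcal Ax_i$ is the vector $v_i$ associated with $x_i$, and $\Pi'=\sum_i(v_i\otimes x_i+x_i\otimes v_i)$. Hence

$$Z'=\sum_iQ(x_i)'\ge-\operatorname{tr}\Pi\mathcal E\ge-\min\{\operatorname{tr}\mathcal E,\ p\|\mathcal E\|\}.$$

Since $Z(t_2)\ge p\nu$, we get $Z(t_1)>0$, so the subspace is still nonzero at $t_1$. There is therefore a solution of $x'=\mathcal Ax$ with $|x(t_2)|=1$ and $|x|'\ge\nu|x|$ throughout $[t_1,t_2]$.

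**Passing to the true linearization.** Define a symmetric matrix $Y$ by $Y'=\varphi_s$ and $Y(t_2)=0$, and put $\xi=x+JWY$.

The perturbation $JWY$ does not change $UV^\top$ to first order, so $\partial F(W)(JWY)=\hat RJWY$. Also $(JW)'=\hat RJW$. Together with (3), these identities give $\xi'=\partial F(W)\xi$, which is the adjoint equation. Extending $\xi$ to time $0$, we obtain $\xi(0)=\partial\Phi_{t_2}^\top\xi(t_2)$. Thus

$$|\xi(t)|\le e^{Ct}\|\partial\Phi_{t_2}\|.$$

The growth of $x$ and the assumption $t_1\ge\nu^{-2}$ give

$$|Y(2t_1)|\le\nu^{-1}|x(2t_1)|\le\nu^{-1}e^{-\nu t_1}|x(t_1)|\le\tfrac12|x(t_1)|.$$

Moreover, $Y'=(W^\top J\xi)_s-(GY)_s$ and $G\succeq0$, so $|Y|'\le|\xi|$. Consequently,

$$|x(t_1)|\le|\xi(t_1)|+|Y(t_1)|\le|\xi(t_1)|+\tfrac12|x(t_1)|+\int_{t_1}^{2t_1}|\xi|\,dt .$$

We conclude that $e^{\nu(t_2-t_1)}\le|x(t_1)|\le e^{Ct_1}\|\partial\Phi_{t_2}\|$. ■

## Appendix C. Proofs for Section 5

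### C.1. Proof of Lemma 6

**Bound on the operator norm.** Decompose $W$ along the positive, negative and zero eigenspaces of $\hat M$. This is the symmetrization of [13, 14], in the form used in [12]. Differential inequalities for top eigenvalues are understood almost everywhere.

Let $U_\perp$ be the component of $U$ in $\ker M^\top$. Then $\dot U_\perp=-U_\perp(U^\top U-D)$, so $z=\|U_\perp\|^2$ satisfies $\dot z\le-2z(z-\omega)$. Thus $z\le\omega+1/(2t)$, and the same holds for $V$.

For the negative component $W_-$, variation of constants in (1) gives $\|W_-\|\le e^{-\sigma t}+\omega/(2\sigma)$. Hence the negative and zero components both have squared operator norm at most $C\omega$ when $t\ge1/\omega$.

Write the positive component in an eigenbasis as $A\in\mathbb R^{r\times k}$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. For $t\ge1/\omega$,

$$\dot A=\Sigma A-\tfrac12AA^\top A+E,\qquad\|E\|\le C\omega .$$

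Let $\lambda\le1/\sigma$ be the top eigenvalue of $A^\top\Sigma^{-1}A$, with unit eigenvector $y$. Then $\dot\lambda\le(2-\lambda)|Ay|^2+C\omega/\sigma$, and $|Ay|^2\ge\sigma\lambda$. So $\dot\lambda\le-2\sigma(\lambda-2)+C\omega/\sigma$ whenever $\lambda\ge2$.

It follows that $\lambda\le2+C\omega/\sigma^2$ for $t\ge2/\omega$. Since $AA^\top\preceq\lambda\Sigma$,

$$\tfrac12\dot G=W^\top\hat MW-\tfrac12G^2+\tfrac12D^2\succeq A^\top\big(\Sigma-\tfrac12AA^\top\big)A-C\omega I\succeq-C\omega\sigma^{-2}I .$$

**Bound on the trace.** For a fixed $S\succ0$, define

$$h=\tfrac12\operatorname{tr}(U^\top US+V^\top VS^{-1}).$$

Since $X=(US^{1/2})(VS^{-1/2})^\top$, we always have $\Lambda+h\ge\Lambda+\|X\|_*\ge\|M\|_*$. Both $U^\top U$ and $V^\top V$ have derivative $\dot G/2$. By Lemma 2,

$$\operatorname{tr}\Gamma=\tfrac12\big(\|\dot G\|_*-\operatorname{tr}\dot G\big)\le-\frac d{dt}(\Lambda+h)+\tfrac12\|S+S^{-1}-2I\|\,a .$$

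Integrating from the quiet time $t$ gives

$$\int_t^\infty\operatorname{tr}\Gamma\le\Lambda(t)+h(t)-\|M\|_*+\tfrac12\|S+S^{-1}-2I\|\,\Lambda(t).\tag{10}$$

We choose $S$ using the state at time $t$. Let $\Pi$ project onto the bottom $\bar j$ eigenvectors of $G$, and define positive matrices $\mathcal U,\mathcal V$ by

$$\mathcal U^2=U^\top U+\sqrt\omega\,\Pi,\qquad\mathcal V^2=V^\top V+\sqrt\omega\,\Pi .$$

If $j<r$, Weyl's inequality gives $\sigma_{r-j}(X)\ge\sigma/2$, so the top $r-j$ eigenvalues of $G$ are at least $\sigma^2/4$. In all cases, therefore, $\mathcal U^2\succeq\frac12\sqrt\omega I$. Since $\mathcal V^2=\mathcal U^2-D$,

$$(1-2\sqrt\omega)\,\mathcal U^2\preceq\mathcal V^2\preceq(1+2\sqrt\omega)\,\mathcal U^2 .$$

Take $S=\mathcal U^{-1}(\mathcal U\mathcal V^2\mathcal U)^{1/2}\mathcal U^{-1}$, the optimizer familiar from the Bures distance [1]. Operator monotonicity of the square root gives $\|S-I\|\le C\sqrt\omega$. Hence $\|S+S^{-1}-2I\|\le C\omega$.

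Since $S\mathcal U^2S=\mathcal V^2$,

$$h(t)\le\|\mathcal U\mathcal V\|_*=\left\|\begin{pmatrix}U\\\omega^{1/4}\Pi\end{pmatrix}\begin{pmatrix}V\\\omega^{1/4}\Pi\end{pmatrix}^{\!\top}\right\|_*\le\|X\|_*+3\omega^{1/4}\bar j .$$

Substituting into (10) and applying part 1 of Lemma 4 completes the proof. ■

### C.2. Two identities

Let $x$ be a unit vector. By the definition of $v$,

$$\hat Mx=v+qx+\tfrac12xG-\tfrac12JxD+W\psi_s .$$

Use (1) to expand $\dot W^\top x$ and $\dot W^\top Jx$, and substitute this expression. Since $\hat MJ=-J\hat M$, we obtain

$$\dot W^\top x-W^\top v=q\psi+(\psi G)_s+\tfrac12(D\varphi-\varphi D),\tag{11}$$

$$-\dot W^\top Jx-W^\top Jv=q\varphi+\tfrac12(G\varphi+\varphi G)-(\psi D)_a.\tag{12}$$

Along $x'=v$, the left side of (11) is $-\psi'$, and the left side of (12) is $\varphi'-2W^\top Jv$.

### C.3. Proof of Lemma 7

Suppose $q\ge\nu$. Pair (11) with $\psi_a$ and with $\psi_s$, and pair (12) with $\varphi$. Using $0\preceq G\preceq I$, $\|D\|\le\omega$ and Young's inequality, we get

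$$\begin{aligned}(|\psi_a|^2)'&\le-\nu|\psi_a|^2+\nu^{-1}\omega^2|\varphi|^2,\\(|\psi_s|^2)'&\le-\nu|\psi_s|^2+2\nu^{-1}\big(|\psi_a|^2+\omega^2|\varphi|^2\big),\\(|\varphi|^2)'&\ge\nu|\varphi|^2-8\nu^{-1}\big(|v|^2+|\psi|^2\big).\end{aligned}$$

Thus $\Psi=|\psi_s|^2+3\nu^{-2}|\psi_a|^2$ satisfies $\Psi'\le-\nu|\psi|^2+5\omega^2\nu^{-3}|\varphi|^2$. Also,

$$\langle x,\mathcal Kx\rangle'=2|v|^2+2\langle W\psi_s,v\rangle+\tfrac12\langle x,x\dot G\rangle\ge|v|^2-|\psi|^2-\tfrac12\langle x,x\Gamma\rangle .$$

Define

$$Q(x)=\langle x,\mathcal Kx\rangle+\frac\nu{16}|\varphi|^2-\frac2\nu\Psi .$$

This form has the lower bound stated in the lemma, and $Q(x)\le q+\nu$ for every unit $x$. Put $\Delta=|v|^2+|\psi|^2+|\varphi|^2$. Since $\omega\le\nu^3/20$, the preceding inequalities give

$$Q(x)'\ge\frac{\nu^2}{32}\Delta-\frac12\langle x,x\Gamma\rangle.\tag{13}$$

It remains to bound the last term. Let $\Pi_0$ project onto $\ker\hat M$; it commutes with $J$. By (2),

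$$\langle\Pi_0x,v\rangle\le-q|\Pi_0x|^2+|\Pi_0x||\psi|,$$

so $|\Pi_0x|\le(|v|+|\psi|)/\nu$. In addition, $\hat Xx=\frac12(W\psi-JW\varphi)$.

Apply the inequality $|y|^2\le|\Pi_0y|^2+2\sigma^{-2}(|\hat Ry|^2+|\hat Xy|^2)$ to $y=x\Gamma^{1/2}$. This yields

$$\langle x,x\Gamma\rangle\le2\sigma^{-2}\langle x,\hat R^2x\Gamma\rangle+3\nu^{-2}\|\Gamma\|\Delta .$$

By Lemma 6, $\|\Gamma\|\le\nu^4/48$ for $t\ge2/\omega$, so (13) absorbs the term containing $\Delta$. Hence (4) holds with $\mathcal Ex=\sigma^{-2}\hat R^2x\Gamma$. Its trace is $2\sigma^{-2}|R|^2\operatorname{tr}\Gamma\le\sigma^{-2}\Lambda\operatorname{tr}\Gamma$. ■

### C.4. Proof of Lemma 8

Take $Q(x)=\langle x,\mathcal Ax\rangle$, and let $x$ be a unit vector with $q\ge\nu$. Put $b=|\dot W^\top x|+|\dot W^\top Jx|$ and $e=|v|+b$. The left sides of (11) and (12) have norm at most $e$.

The symmetric part of (12) gives $|\varphi_s|\le e/\nu$. The skew part of (11) then gives $|\psi_a|\le2e/\nu^2$.

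Pair (11) with $\psi_s$ and (12) with $\varphi_a$, and add. Since $D=W^\top JW$, the terms quadratic in $(\psi_s,\varphi_a)$ complete a square:

$$q\big(|\psi_s|^2+|\varphi_a|^2\big)+|W\psi_s+JW\varphi_a|^2\le\big(e+|\psi_a|\big)\big(|\psi_s|+|\varphi_a|\big).$$

Therefore $|\psi_s|\le Ce/\nu^3$. Differentiating $Q$ and using Young's inequality, we find

$$Q(x)'=2|v|^2+2\langle\psi_s,\dot W^\top x\rangle+\tfrac12\langle x,x\dot G\rangle\ge-C\nu^{-6}b^2-\tfrac12\langle x,x\Gamma\rangle .$$

So (4) holds with

$$\mathcal Ex=C\nu^{-6}\big(\dot W\dot W^\top+J\dot W\dot W^\top J\big)x+\tfrac12x\Gamma .$$

Matrices in $\mathcal X$ have $k$ columns, each in a space of dimension at most $4k$. Lemma 2 now gives $\|\mathcal E\|\le C\nu^{-6}a$ and $\operatorname{tr}\mathcal E\le C\nu^{-6}ka$. ■
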